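# The Large-Market Constants of Multiunit I.I.D. Prophet Inequalities Characterize Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $k$ of $n$ i.i.d. rewards with extreme value index $\gamma\in(0,1)$ are selected online, and $n\to\infty$. The best achievable fraction of the prophet's reward is $(1-\gamma)^{-\gamma}/\Gamma(1-\gamma)\ge0.776$ for $k=1$ (Kennedy and Kertz), and $1-\frac{\gamma(1-\gamma)}2\frac{\log k}k+O(1/k)$ for large $k$ (Kong and Murthy). We ask which other resources obey these two laws. In our model, i.i.d. arrivals have finitely many types, and one unit of the resource can serve any set of types in a downward-closed family $\mathcal I$. Each type has its own reward distribution satisfying the extreme value condition, $\gamma$ is the largest index, and everything else is fixed as $n\to\infty$.

For every $\gamma\in(0,1)$, each law holds as a lower bound in all such markets if and only if $\mathcal I$ is a matroid. In particular, when all indices are below one, every matroid admits the sharp asymptotic ratio $0.776\ldots$, and every $k$-fold matroid union admits the ratio $1-\frac{\log k}{8k}-\frac1k$, which is sharp up to $O(1/k)$. For every other family, Pareto rewards force a smaller constant at $k=1$ and a larger coefficient of $(\log k)/k$.

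## 1. Introduction

A prophet inequality compares a decision-maker who accepts or rejects rewards as they arrive with a prophet who sees them all beforehand. Such inequalities bound the welfare lost by selling through posted prices instead of an auction. In large markets, where the reward distribution is fixed and the number $n$ of buyers grows, extreme value theory determines this loss exactly when the seller holds $k$ identical items.

In this paper, a unit may be more complicated than an item. Each buyer has a type from a finite set $E$. One unit can serve one buyer of each type in a set $I$, provided that $I$ belongs to a downward-closed family $\mathcal I$. For instance, a unit may be a team of workers, with $\mathcal I$ listing the sets of jobs that the team can carry out together. The seller holds $k$ units. With a single type, this is the usual $k$-selection problem.

### 1.1 Known guarantees for items and matroids

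For one item and an arbitrary distribution, the optimal guarantee is approximately $0.745$ [14, 7]. Kennedy and Kertz [15] showed that, for a fixed distribution with extreme value index $\gamma\in(0,1)$, the ratio converges to
$$\alpha_1(\gamma)=\frac{(1-\gamma)^{-\gamma}}{\Gamma(1-\gamma)}\ge0.776.$$
See [8, 18] for further results in this regime. Kong and Murthy [17, Theorem 3.1 and Proposition 3.2] determined the limit $\alpha_k(\gamma)$ for $k$ items, and proved that for fixed $\gamma$,
$$\alpha_k(\gamma)=1-\frac{\gamma(1-\gamma)}2\,\frac{\log k}k+O\Big(\frac1k\Big).\tag{1}$$

Matroids have mostly been studied for arbitrary distributions, in models where every element arrives once. The optimal ratio in adversarial order is $1/2$ [16], and $1-1/e$ is achievable in random order [10]. Esfandiari and Hajiaghayi [11] recently improved the latter slightly, and obtained $0.6767$ when all elements share one distribution. For $k$-fold matroid unions, Alon et al. [2] obtained $1-O(\sqrt{(\log k)/k})$. These results need neither a large market nor a tail assumption, and they leave the following question open.

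> *For which families $\mathcal I$ does the seller do at least as well in large markets as a seller of identical items?*

### 1.2 Results for a single unit

Throughout, each type has its own reward distribution satisfying the extreme value condition, and the largest index $\gamma$ is below one. We let $n\to\infty$ with everything else fixed. The ratio tends to one if $\gamma\le0$, so the case of interest is $\gamma\in(0,1)$.

Theorem 3.1 shows that every matroid, and indeed every discrete polymatroid, admits the ratio $\alpha_1(\gamma)$. This is sharp for each $\gamma$, and it exceeds what a distribution-free guarantee can give even for one item. Theorem 3.2 is the converse: for any family $\mathcal I$ that is not a matroid and any $\gamma\in(0,1)$, some Pareto market has a ratio below $\alpha_1(\gamma)$.

### 1.3 Results for many units

Theorem 4.1 shows that $k$ units of any matroid admit the ratio
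$$1-\frac{\gamma(1-\gamma)}2\,\frac{\log k}k-\frac1k$$
for every $k$, whatever the rank and the number of types. By (1), the coefficient of $(\log k)/k$ is sharp. Theorem 4.3 shows that every non-matroid family has a Pareto market with a strictly larger coefficient. Thus each of the two constants characterizes matroids, as the optimality of the greedy algorithm does offline. For $k\ge2$, we determine the worst case over matroids only up to $O(1/k)$.

### 1.4 Techniques and their origins

Theorem 3.1 prices an acceptance at a multiple of its expected cost to the prophet, as in [16, 10]. This cost is a negative moment of the time at which a Poisson sample spans the accepted type. That time has an increasing failure rate average, as in the reliability theorem of Birnbaum, Esary and Marshall [4]. Esfandiari and Hajiaghayi [11, Lemma 5 and Proposition 7] use the same monotonicity, and show that their one-step comparison cannot exceed $0.6767$ for arbitrary distributions. We show that, under the extreme value condition, it yields exactly the moment inequality needed for the sharp constant, even with different distributions for different types.

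Theorem 4.1 uses basis exchanges in the manner of Adamczyk and Włodarczyk [1]. We combine them with a multilinear extension of the recursion that Kong and Murthy derived for the certainty-equivalent (CE) heuristic. The mechanism behind Theorem 4.3 is familiar from logarithmic regret lower bounds [19, 5], but here the value of the constant is essential.

**Paper organization.** Section 2 defines the model. Sections 3 and 4 state the results, and Section 5 illustrates them. Section 6 develops the main tools and Section 7 concludes. The appendices complete the proofs.

## 2. Preliminaries on Extreme Values and Matroids

A distribution $F$ satisfies the *extreme value condition* with index $\gamma$ if the maximum of $n$ samples, after an affine normalization, converges in law to $\exp(-(1+\gamma u)^{-1/\gamma})$. For $\gamma=0$ this is read as $\exp(-e^{-u})$. We use the following standard facts for nonnegative rewards [9].

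- If $\gamma>0$, then $\bar F=1-F$ is regularly varying with index $-1/\gamma$.
- If $0<\gamma<1$, then $\int_u^\infty\bar F\sim\frac\gamma{1-\gamma}u\bar F(u)$ as $u\to\infty$ (Karamata's theorem).
- If $\gamma\le0$, then all moments are finite and $t\mapsto F^{\leftarrow}(1-1/t)$ is slowly varying.

**Definition 2.1.** A *market* $\mathbf F$ consists of type probabilities $q_e\ge0$ and distributions $F_e$ on $[0,\infty)$, for $e\in E$. Arrivals are i.i.d.; each has type $e$ with probability $q_e$, and then a reward $X_e\sim F_e$. Types with $q_e=0$ are deleted from $E$. The market has *index* $\gamma$ if every remaining $F_e$ satisfies the extreme value condition and $\gamma$ is the largest of their indices. It is a *Pareto market with rates* $\lambda_e>0$ if $q_e\bar F_e(u)=\min\{q_e,\lambda_eu^{-1/\gamma}\}$.

A *constraint* is a finite downward-closed set $\mathcal P\subset\mathbb Z_+^E$ containing every unit vector $1_e$. The vector that counts accepted arrivals by type must stay in $\mathcal P$. Write
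$$|x|=\sum_ex_e,\qquad K=\max_{x\in\mathcal P}|x|,\qquad E(x)=\{e:x+1_e\in\mathcal P\}.$$

A *set system* is a constraint $\mathcal I\subseteq\{0,1\}^E$, whose members we also regard as sets. The constraint for $k$ units is
$$k\mathcal I=\{1_{I_1}+\dots+1_{I_k}:I_1,\dots,I_k\in\mathcal I\}.$$

A constraint $\mathcal P$ is a *discrete polymatroid* if, in every finite collection of typed objects, the subcollections with count vector in $\mathcal P$ are the independent sets of a matroid. If $\mathcal I$ is a matroid, then $k\mathcal I$ is a discrete polymatroid by the matroid union theorem [20]. Deleting types preserves these properties.

## 3. The Asymptotic Competitive Ratio under Matroid Constraints

For a function $Z$ on $\mathcal P$, put $\Delta_eZ(x)=Z(x)-Z(x+1_e)$. Let $V(n,x)$ be the optimal expected reward from $n$ further arrivals when $x$ has already been accepted. Then $V(0,\cdot)=0$ and
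$$V(n+1,x)=V(n,x)+\sum_{e\in E(x)}R_e\big(\Delta_eV(n,x)\big),\qquad R_e(d)=q_e\,\mathbb E(X_e-d)^+.\tag{2}$$
The right side is an average of maxima, so it is nondecreasing in the function $V(n,\cdot)$.

Let $\mu_n$ be the expected reward of the best feasible subset of $n$ arrivals, and define
$$\mathtt{ACR}(\mathcal P,\mathbf F)=\liminf_{n\to\infty}\frac{V(n,0)}{\mu_n}.$$

### 3.1 A sharp guarantee

**Theorem 3.1.** *Let $\mathcal P$ be a discrete polymatroid and let $\mathbf F$ be a market of index $\gamma<1$. If $\gamma\le0$, then $\mathtt{ACR}(\mathcal P,\mathbf F)=1$. If $\gamma\in(0,1)$, then*
$$\mathtt{ACR}(\mathcal P,\mathbf F)\ \ge\ \alpha_1(\gamma)=\frac{(1-\gamma)^{-\gamma}}{\Gamma(1-\gamma)}.$$

A single item gives equality [15]. The types may have different indices, and the ratios of their tails need not converge.

### 3.2 Necessity of the matroid property

**Theorem 3.2.** *Let $\mathcal I$ be a set system that is not a matroid. For every $\gamma\in(0,1)$, there is a Pareto market $\mathbf F$ of index $\gamma$ with $\mathtt{ACR}(\mathcal I,\mathbf F)<\alpha_1(\gamma)$.*

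The basic obstruction is a unit that serves either type $a$ alone, or types $b$ and $c$ together. Adding a thin stream of type-$a$ buyers to a market of $b$'s and $c$'s lowers the ratio.

## 4. Many Units of a Resource

### 4.1 A guarantee for all matroid unions

For $\gamma\in(0,1)$, define $w_0=0$ and
$$\gamma w_j+j(w_j-w_{j-1})=\frac{j^{1-\gamma}}{1-\gamma},\qquad j\ge1.\tag{3}$$
By [17, Proposition 6.7], $w_j$ is the normalized limiting reward of the CE heuristic with $j$ items. The same sequence gives a bound for every matroid.

**Theorem 4.1.** *Let $\mathcal I$ be a matroid and let $\mathbf F$ be a market of index $\gamma\in(0,1)$. For every $k\ge1$,*
$$\mathtt{ACR}(k\mathcal I,\mathbf F)\ \ge\ \frac{(1-\gamma)w_k}{k^{1-\gamma}}\ \ge\ 1-\frac{\gamma(1-\gamma)}2\,\frac{\log k}k-\frac1k .$$

**Corollary 4.2.** *For every matroid $\mathcal I$, every market $\mathbf F$ of index below one, and every $k\ge1$,*
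$$\mathtt{ACR}(k\mathcal I,\mathbf F)\ge1-\frac{\log k}{8k}-\frac1k .$$
*The infimum over these matroids and markets is $1-\frac{\log k}{8k}+O(1/k)$.*

### 4.2 A larger loss for every other set system

**Theorem 4.3.** *Let $\mathcal I$ be a set system on $E$ that is not a matroid. For every $\gamma\in(0,1)$, there is a Pareto market $\mathbf F$ of index $\gamma$, independent of $k$, such that for all sufficiently large $k$,*
$$\mathtt{ACR}(k\mathcal I,\mathbf F)\ \le\ 1-\Big(1+\frac1{6|E|}\Big)\frac{\gamma(1-\gamma)}2\,\frac{\log k}k .$$

Together with (1), the four theorems answer the question of Section 1.1.

**Corollary 4.4.** *Fix $\gamma\in(0,1)$. For a set system $\mathcal I$, the following are equivalent.*

1. *$\mathcal I$ is a matroid.*
2. *Every market $\mathbf F$ of index $\gamma$ satisfies $\mathtt{ACR}(\mathcal I,\mathbf F)\ge\alpha_1(\gamma)$.*
3. *Every market $\mathbf F$ of index $\gamma$ satisfies $1-\mathtt{ACR}(k\mathcal I,\mathbf F)\le(1+o(1))(1-\alpha_k(\gamma))$ as $k\to\infty$.*

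## 5. Evaluation of the Guarantees

The table brackets the worst ratio over all matroids and all markets of index $1/2$. The upper bound is evaluated from the recursion in [17, Theorem 3.1]. Entries are rounded.

| $k$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Lower bound (better of Theorems 3.1 and 4.1) | 0.798 | 0.798 | 0.882 | 0.931 |
| Upper bound $\alpha_k(1/2)$ | 0.798 | 0.861 | 0.923 | 0.953 |

Outside matroids, the coefficient of $(\log k)/k$ is unbounded even if a unit serves at most two buyers. Let $E$ consist of $m$ disjoint pairs, and let a unit serve any subset of one pair. For symmetric Pareto rewards, the coefficient is at least $(m+1)/2$ times the one in (1); see Appendix B.2.

## 6. Key Ingredients of the Proofs

In this section $\gamma\in(0,1)$, and rates $\lambda_e>0$ are given. Put $\beta=(1-\gamma)/\gamma$ and
$$h(d)=\int_d^\infty u^{-1/\gamma}\,du=\frac\gamma{1-\gamma}\,d^{-\beta},\qquad f_e(r)=\frac{\lambda_e^\gamma r^{1-\gamma}}{1-\gamma},$$
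with $h(d)=\infty$ for $d\le0$. Elementary optimization gives
$$\lambda_eh(d)=\sup_{r\ge0}\{f_e(r)-rd\},\qquad f_e(r)=\inf_{d>0}\{rd+\lambda_eh(d)\}.\tag{4}$$

### 6.1 The limiting value functions

Define $W$ on $\mathcal P$ by backward induction from
$$\gamma W(x)=\sum_{e\in E(x)}\lambda_eh\big(\Delta_eW(x)\big).\tag{5}$$
If $E(x)$ is empty, then $W(x)=0$. Otherwise (5) has a unique solution, and all its differences $\Delta_eW(x)$ are positive.

Let $N=(N_e)$ be independent Poisson processes on $(0,\infty)$ with rates $\lambda_e$. Give a point at position $s$ the reward $s^{-\gamma}$. Let $M(x)$ be the expected maximum reward of a set of points that can feasibly be added to $x$.

The following reduction is of a standard kind (compare [12, 17]) and is proved in Appendix C.

**Proposition 6.1.** *Let $\mathcal P$ be any constraint.*

*(a) For every market of index $\gamma\in(0,1)$, there are positive rates on a nonempty subset of $E$ such that $\mathtt{ACR}(\mathcal P,\mathbf F)\ge W(0)/M(0)$, where $W$ and $M$ are computed after deleting the other types.*

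*(b) For a Pareto market of index $\gamma\in(0,1)$ with rates $\lambda$, the ratio $V(n,0)/\mu_n$ converges to $W(0)/M(0)$.*

**Lemma 6.2.** *If $\gamma Z(x)\le\sum_{e\in E(x)}\lambda_eh(\Delta_eZ(x))$ for all $x\in\mathcal P$, then $Z\le W$.*

*Proof.* Otherwise take a maximal $x$ with $Z(x)>W(x)$. Then $\Delta_eZ(x)>\Delta_eW(x)$ for all $e\in E(x)$. Since $h$ decreases, (5) gives $\gamma Z(x)\le\gamma W(x)$, a contradiction. ∎

### 6.2 The prophet's marginal values

Let $\mathcal P$ be a discrete polymatroid, and set $\rho(z)=\max\{|x|:x\in\mathcal P,\ x\le z\}$ for $z\in\mathbb Z_+^E$. Say that $z$ *spans* $e$ if $\rho(z+1_e)=\rho(z)$. By submodularity of matroid rank, every larger vector then spans $e$ too. Define
$$T_e(x)=\inf\{s\ge0:x+N(s)\text{ spans }e\}.$$
For $e\in E(x)$, this time lies between the first point of $N$ and the $K$th point of $N_e$. The moments below are therefore finite.

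**Lemma 6.3.** *For $x\in\mathcal P$,*
$$\Delta_eM(x)=\mathbb E\,T_e(x)^{-\gamma}\quad(e\in E(x)),\qquad M(x)=\frac1{1-\gamma}\sum_{e\in E(x)}\lambda_e\,\mathbb E\,T_e(x)^{1-\gamma}.$$

*Proof.* The greedy algorithm is optimal, and it selects the points at which $\rho(x+N(s))$ jumps. Hence
$$M(x)=\mathbb E\int_0^\infty\big[\rho(x+N(s))-|x|\big]\,\gamma s^{-\gamma-1}\,ds.$$
The first identity follows from $\rho(x+1_e+N(s))=\rho(x+N(s))+\mathbf 1\{s<T_e(x)\}$.

A type-$e$ point at $s$ is selected exactly when $x+N(s-)$ does not span $e$, that is, when $s\le T_e(x)$. This condition is predictable. By the compensation formula, the expected reward from type $e$ is $\lambda_e\mathbb E\int_0^{T_e(x)}s^{-\gamma}ds$. Summing over types gives the second identity. ∎

The next lemma is a moment comparison of a classical type in reliability theory [3, 4]. We give a proof that covers Poisson counts and a negative exponent.

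**Lemma 6.4.** *For $e\in E(x)$ and $T=T_e(x)$,*
$$\mathbb E\,T^{1-\gamma}\le\alpha_1(\gamma)^{-1/\gamma}\big(\mathbb E\,T^{-\gamma}\big)^{-\beta}.$$

*Proof.* Let $S(s)=\mathbb P(T>s)$, a positive continuous function. We use Finner's inequality [13]: if events $B_i$ depend on subsets of a family of independent variables, and every variable belongs to exactly $j$ of these subsets, then $\mathbb P(\bigcap_iB_i)\le\prod_i\mathbb P(B_i)^{1/j}$.

Fix integers $1\le j\le m$ and cut $(0,s]$ into $m$ equal intervals. Consider the $m$ cyclic windows of $j$ consecutive intervals. Let $B_i$ be the event that $x$, together with the points in window $i$, does not span $e$. Each $B_i$ has probability $S(js/m)$ and contains $\{T>s\}$. Thus $S(s)\le S(js/m)^{m/j}$. By continuity, $-s^{-1}\log S(s)$ is nondecreasing.

Choose $\theta>0$ with $\theta^\gamma\Gamma(1-\gamma)=\mathbb E\,T^{-\gamma}$. Let $\xi$ be exponential with rate $\theta$, and put $D(s)=S(s)-e^{-\theta s}$. Since $\mathbb E\,\xi^{-\gamma}=\mathbb E\,T^{-\gamma}$,
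$$\int_0^\infty D(s)\,s^{-\gamma-1}\,ds=0.$$
By this identity and the monotonicity just proved, there is $s_0\in(0,\infty)$ with $D\ge0$ before $s_0$ and $D\le0$ after it. Consequently,
$$\frac{\mathbb E\,T^{1-\gamma}-\mathbb E\,\xi^{1-\gamma}}{1-\gamma}=\int_0^\infty D(s)s^{-\gamma}ds=\int_0^\infty D(s)(s-s_0)s^{-\gamma-1}ds\le0.$$
Finally,
$$\mathbb E\,\xi^{1-\gamma}=\theta^{\gamma-1}\Gamma(2-\gamma)=(1-\gamma)\Gamma(1-\gamma)^{1/\gamma}\big(\mathbb E\,T^{-\gamma}\big)^{-\beta},$$
and $(1-\gamma)\Gamma(1-\gamma)^{1/\gamma}=\alpha_1(\gamma)^{-1/\gamma}$. ∎

### 6.3 Extending the CE recursion to matroid unions

For an independent set $I$ of a matroid $\mathcal J$, let $\mathcal J/I=\{J\subseteq E\setminus I:I\cup J\in\mathcal J\}$ be the contraction. The following lemma is an averaged form of the exchange argument in [1].

**Lemma 6.5.** *Let $\mathcal J$ be a matroid, possibly with loops, and let $z\in\operatorname{conv}\mathcal J$. For each $e$ with $z_e>0$, there is a vector $d^e\ge0$ with $z-d^e\in\operatorname{conv}(\mathcal J/\{e\})$. These vectors can be chosen so that $\sum_ez_ed^e\le z$.*

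*Proof.* Draw $A,B\in\mathcal J$ independently, each with mean indicator vector $z$, and extend them to bases $A',B'$. By Brualdi's theorem [6], there is a bijection $\phi:B'\to A'$ that fixes $A'\cap B'$ and makes $A'-\phi(e)+e$ a basis for every $e\in B'$. In particular, $A\setminus\{\phi(e)\}\in\mathcal J/\{e\}$. Set
$$d^e_{e'}=\mathbb P\big(e'\in A,\ \phi(e)=e'\mid e\in B\big).$$
Since $A$ is independent of $B$, the vector $z-d^e$ is the conditional mean of the indicator of $A\setminus\{\phi(e)\}$. Since $\phi$ is injective, $\sum_ez_ed^e_{e'}\le\mathbb P(e'\in A)=z_{e'}$. ∎

**Proposition 6.6.** *Let $\mathcal I$ be a matroid and $\mathcal P=k\mathcal I$. With $\Phi=\max_{y\in\operatorname{conv}\mathcal I}\sum_ef_e(y_e)$,*
$$M(0)\le k^{1-\gamma}\Phi,\qquad W(0)\ge(1-\gamma)w_k\Phi.$$

*Proof.* Suppose the prophet selects $r_e$ points of type $e$ in expectation. For every $d>0$, their expected reward is at most $r_ed+\lambda_eh(d)$. By (4), it is at most $f_e(r_e)$. Since $r/k\in\operatorname{conv}\mathcal I$, the first bound follows.

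*Step 1: a potential.* Let $y$ attain $\Phi$. Every $y_e$ is positive, because $f_e'(0+)=\infty$. Put $\theta_e=\lambda_e^\gamma y_e^{1-\gamma}$.

For $u\in[0,1]^k$, let $J$ be a sum of independent Bernoulli variables with means $u^1,\dots,u^k$, and set $\psi(u)=\mathbb E\,w_J$. This function is affine in each coordinate. By (3), $w_j$ is a convex combination of $w_{j-1}$ and $j^{1-\gamma}/(\gamma(1-\gamma))$. The latter increases with $j$, so by induction $w_j$ increases too. Hence $\partial_i\psi\ge0$. Moreover, $\sum_iu^i\partial_i\psi(u)=\mathbb E[J(w_J-w_{J-1})]$, where the term for $J=0$ is zero. Therefore (3) and Jensen's inequality give
$$\frac{(\sum_iu^i)^{1-\gamma}}{1-\gamma}-\sum_iu^i\partial_i\psi(u)\ \ge\ \gamma\psi(u).\tag{6}$$

A *plan* for $x\in k\mathcal I$ is a list of pairs $(I_i,z^i)$, $i=1,\dots,k$, such that
$$I_i\in\mathcal I,\qquad\sum_i1_{I_i}=x,\qquad z^i\in\operatorname{conv}(\mathcal I/I_i),\qquad z^i\le y.$$
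Thus $z^i$ describes how unit $i$ reserves its remaining capacity. The *score* of the plan is $\sum_e\theta_e\psi(u_e)$, where $u_e=(z_e^i/y_e)_{i\le k}$. The plans for $x$ form a nonempty compact set. Let $Z(x)$ be their maximum score. Taking every $z^i=y$ shows that $Z(0)\ge(1-\gamma)w_k\Phi$.

*Step 2: comparison with $W$.* Fix an optimal plan for $x$. Apply Lemma 6.5 to $\mathcal I/I_i$ and $z^i$, obtaining vectors $d^{i,e}$. If $z_e^i>0$, then replacing $(I_i,z^i)$ by $(I_i+e,\,z^i-d^{i,e})$ gives a plan for $x+1_e$. Only the $i$th coordinate of each $u_{e'}$ changes, so
$$\Delta_eZ(x)\le\sum_{e'}\theta_{e'}\,\partial_i\psi(u_{e'})\,\frac{d^{i,e}_{e'}}{y_{e'}}.$$
Put $r_e=\sum_iz_e^i$, which vanishes outside $E(x)$. Multiply the last inequality by $z_e^i$ and sum over $i$ and $e$. Since $\sum_ez_e^id^{i,e}\le z^i$, we get
$$\sum_{e\in E(x)}r_e\Delta_eZ(x)\le\sum_e\theta_e\sum_iu_e^i\,\partial_i\psi(u_e).$$
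Also $f_e(r_e)=\theta_e(\sum_iu_e^i)^{1-\gamma}/(1-\gamma)$. By (4) and (6),
$$\sum_{e\in E(x)}\lambda_eh(\Delta_eZ(x))\ge\sum_{e\in E(x)}\big[f_e(r_e)-r_e\Delta_eZ(x)\big]\ge\gamma\sum_e\theta_e\psi(u_e)=\gamma Z(x).$$
Lemma 6.2 now gives $W(0)\ge Z(0)$. ∎

### 6.4 The loss caused by several tight inequalities

Let $\mathcal I$ be any set system, and let $y\in\operatorname{conv}\mathcal I$ have positive coordinates. Let $A$ be a nonnegative matrix with $Ax\le Ay$ for all $x\in\mathcal I$, and suppose that its column sums $p_e$ are positive. Equip $\mathbb R^E$ with the inner product
$$\langle u,v\rangle=\sum_e\frac{\gamma p_e}{y_e}\,u_ev_e$$
and its norm $\|\cdot\|$. We keep $u\cdot v$ for the ordinary dot product. Let $\Pi$ be the orthogonal projection onto $(\ker A)^\perp$ for $\langle\cdot,\cdot\rangle$, and set
$$\ell_e=\frac{\|\Pi1_e\|^2}{\|1_e\|^2},\qquad\vartheta=\frac{\sum_ep_e\ell_e}{\sum_ep_ey_e}.$$

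**Proposition 6.7.** *A Pareto market with rates $\lambda_e=y_ep_e^{1/\gamma}$ satisfies*
$$\mathtt{ACR}(k\mathcal I,\mathbf F)\le1-(\vartheta-o(1))\,\frac{\gamma(1-\gamma)}2\,\frac{\log k}k\qquad(k\to\infty).$$

*Proof.* The choice of rates gives $\lambda_eh'(p_e)=-y_e$ and $\lambda_eh''(p_e)=y_e/(\gamma p_e)$. Put
$$H=\sum_e\lambda_eh(p_e),\qquad\Phi=\sum_ef_e(y_e)=H+p\cdot y=\frac{p\cdot y}{1-\gamma},$$
$$\kappa=\frac12\sum_ey_e\|\Pi1_e\|^2=\frac{\gamma(1-\gamma)}2\,\vartheta\,\Phi>0.$$

*Step 1: the prophet.* Write $y$ as a convex combination of members of $\mathcal I$, multiply the coefficients by $k$, and round them down. This gives $x\in k\mathcal I$ with $x=ky+O(1)$. The first $j$ points of $N_e$ have expected total reward
$$\lambda_e^\gamma\sum_{i=1}^j\frac{\Gamma(i-\gamma)}{\Gamma(i)}=\frac{\lambda_e^\gamma\,\Gamma(j+1-\gamma)}{(1-\gamma)\Gamma(j)}=f_e(j)\big(1+O(1/j)\big).$$
Selecting the first $x_e$ points of each type shows that
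$$M(0)\ge k^{1-\gamma}\Phi\,\big(1-O(1/k)\big).\tag{7}$$

*Step 2: a candidate upper bound.* Fix $\eta\in(0,1)$. Choose $\delta>0$ so small that $\delta\|\Pi z\|\le\|Az\|_1$ for all $z$, and
$$\lambda_eh(p_e+d)\le\lambda_eh(p_e)-y_ed+\eta^{-1/4}\frac{y_e}{2\gamma p_e}d^2\qquad\text{for }|d|\le\delta\|1_e\|.\tag{8}$$
For $\tau>0$, define
$$Q(\tau,z)=\begin{cases}\|\Pi z\|^2/(2\tau),&\|\Pi z\|\le\delta\tau,\\ \delta\|\Pi z\|-\delta^2\tau/2,&\text{otherwise.}\end{cases}$$
This function is continuously differentiable, convex in $z$, and at most $\delta\|\Pi z\|$. Its gradient $g$ in $z$, taken for $\langle\cdot,\cdot\rangle$, is the nearest point to $\Pi z/\tau$ in the ball of radius $\delta$. Thus $g$ is $1/\tau$-Lipschitz in $z$, and $\partial_\tau Q=-\|g\|^2/2$.

For $0\le t\le k$ and $x\in\mathbb Z^E$, write $\tau=t+t_0$ and $z=(k-t)y-x$, where $t_0$ is chosen below. Set
$$\bar V(t,x)=tH+p\cdot(ky-x)-\eta\,Q(\tau,z)-\eta^2\kappa\log(\tau/t_0).$$
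If $t=0$ and $x\in k\mathcal I$, then $Az\ge0$, so $p\cdot z=\|Az\|_1\ge Q(t_0,z)$. Hence $\bar V(0,x)\ge0$.

*Step 3: a differential inequality.* We have $\Delta_e\bar V=p_e+\eta D_e$, where
$$D_e=Q(\tau,z-1_e)-Q(\tau,z)=-\langle g,1_e\rangle+\varrho_e,\qquad0\le\varrho_e\le\frac{\|1_e\|^2}{2\tau},$$
and $|D_e|\le\delta\|1_e\|$. Since $\sum_e\frac{y_e}{\gamma p_e}\langle g,1_e\rangle^2=\|g\|^2$, there is a constant $C$, independent of $k,t,x,t_0$, such that
$$\sum_e\frac{y_e}{\gamma p_e}D_e^2\le\eta^{-1/4}\|g\|^2+\frac C{\tau^2}.$$
Also,
$$\partial_t\bar V=H+\frac\eta2\|g\|^2+\eta\langle g,y\rangle-\frac{\eta^2\kappa}\tau .$$
Applying (8) with $d=\eta D_e$ yields
$$\partial_t\bar V-\sum_{e\in E}\lambda_eh(\Delta_e\bar V)\ \ge\ \frac{\eta-\eta^{3/2}}2\|g\|^2+\eta\sum_ey_e\varrho_e-\frac{\eta^2\kappa}\tau-\frac C{\tau^2}.\tag{9}$$
Take $t_0\ge2\max_e\|1_e\|/\delta$. There are two cases.

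- If $\|\Pi z\|\le\delta\tau/2$, then $z$ and $z-1_e$ both lie in the quadratic region of $Q$. So $\sum_ey_e\varrho_e=\kappa/\tau$, and the right side of (9) is at least $(\eta-\eta^2)\kappa/\tau-C/\tau^2$.
- Otherwise $\|g\|\ge\delta/2$, and the first term on the right of (9) is at least a positive constant.

In both cases the right side of (9) is nonnegative once $t_0$ is large enough. This choice of $t_0$ does not depend on $k$.

*Step 4: comparison.* By (5), the function $v(t,x)=t^\gamma W(x)$ satisfies $v(0,x)=0$ and $\partial_tv=\sum_{e\in E(x)}\lambda_eh(\Delta_ev)$ for $t>0$. We show that $v\le\bar V$ by backward induction on $x\in k\mathcal I$. Wherever $v(t,x)>\bar V(t,x)$, the induction hypothesis gives $\Delta_ev>\Delta_e\bar V$ for $e\in E(x)$. Step 3 then gives $\partial_tv\le\partial_t\bar V$. Since $v(0,x)\le\bar V(0,x)$, the difference $v-\bar V$ never becomes positive.

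At $t=k$ and $x=0$, this reads
$$k^\gamma W(0)\le k\Phi-\eta^2\kappa\log(1+k/t_0).$$
Combine this with (7) and Proposition 6.1(b). Since $\eta<1$ was arbitrary, the result follows. ∎

## 7. Concluding Remarks

For finitely many types and a largest index in $(0,1)$, both the Kennedy–Kertz constant and the logarithmic coefficient of Kong and Murthy hold for exactly the matroids among set systems.

Two questions remain. First, we do not know whether $\mathtt{ACR}(k\mathcal I,\mathbf F)\ge\alpha_k(\gamma)$ for every matroid and every $k$. We have proved this for $k=1$, and up to $O(1/k)$ in general. Second, our bounds on the limit are uniform over matroids, but we give no rate of convergence in $n$. It would be useful to know how large the market must be in relation to the number of types and the rank.

## Appendix A. Proofs of Results in Section 3

### A.1 Proof of Theorem 3.1

*Step 1: $\gamma\in(0,1)$.* Write $\alpha=\alpha_1(\gamma)$. For any positive rates, Lemmas 6.3 and 6.4 give
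$$\gamma\,\alpha M(x)\le\alpha^{1-1/\gamma}\sum_{e\in E(x)}\lambda_eh(\Delta_eM(x))=\sum_{e\in E(x)}\lambda_eh(\alpha\Delta_eM(x)).$$
By Lemma 6.2, $W\ge\alpha M$. Now apply Proposition 6.1(a).

*Step 2: $\gamma\le0$.* The function $U_e(t)=\inf\{u\ge0:q_e\bar F_e(u)\le1/t\}$ is eventually positive and slowly varying. Let $Y_e$ be the largest reward of type $e$, or zero if there is none. Karamata's theorem gives
$$\mathbb E(Y_e-U_e(n))^+\le n\int_n^\infty\frac{U_e(t)-U_e(n)}{t^2}\,dt=o(U_e(n)).$$
Hence $\mu_n\le(1+o(1))\max_{x\in\mathcal P}\sum_ex_eU_e(n)$.

Take a maximizer $x$ and a constant $L$. Accept the first $x_e$ arrivals of type $e$ whose reward is at least $U_e(n/L)$. The number of such arrivals dominates a $\mathrm{Binomial}(n,L/n)$ variable, and $U_e(n/L)\sim U_e(n)$. Thus $\mathtt{ACR}(\mathcal P,\mathbf F)\ge\mathbb P(\mathrm{Poisson}(L)\ge K)$. Let $L\to\infty$. ∎

### A.2 Proof of Theorem 3.2

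A set system is a matroid if the augmentation axiom holds for all feasible $A,B$ with $|A\setminus B|=1$ and $|B\setminus A|=2$ [20, Theorem 39.1]. So there are a set $I$ and distinct types $a,b,c\notin I$ with
$$I+a,\ \ I+b+c\in\mathcal I,\qquad I+a+b,\ \ I+a+c\notin\mathcal I.\tag{10}$$
Give all other types probability zero. Take the rates $\lambda_a=\varepsilon$, $\lambda_b=\lambda_c=1$, and $\lambda_i=L$ for $i\in I$. Put $\sigma=(1-\gamma)^{-\gamma}$. Then
$$h(\sigma)=\gamma\sigma,\qquad h'(\sigma)=-(1-\gamma),\qquad\alpha:=\alpha_1(\gamma)=\sigma/\Gamma(1-\gamma).$$

*Step 1: three types.* Let $W_3$ and $M_3$ be the value functions of the system with maximal sets $\{a\}$ and $\{b,c\}$. By (5), $W_3(\{b\})=W_3(\{c\})=\sigma$, and $w=W_3(\emptyset)$ solves
$$\gamma w=2h(w-\sigma)+\varepsilon h(w).$$
Implicit differentiation at $\varepsilon=0$ gives
$$W_3(\emptyset)=2\sigma+\varepsilon\,\frac{\gamma\sigma2^{-\beta}}{2-\gamma}+o(\varepsilon).$$

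Let $\xi_b,\xi_c$ be independent standard exponentials and $Y=\xi_b^{-\gamma}+\xi_c^{-\gamma}$. By monotone convergence,
$$M_3(\emptyset)=\mathbb E\,Y+\mathbb E\int_Y^\infty\big(1-e^{-\varepsilon u^{-1/\gamma}}\big)du=2\Gamma(1-\gamma)+\varepsilon\,\mathbb E\,h(Y)+o(\varepsilon).$$
We have $Y\le2\min(\xi_b,\xi_c)^{-\gamma}$, and the minimum is exponential with rate two. Hence $\mathbb E\,h(Y)\ge\gamma2^{-\beta}2^{\gamma-1}\Gamma(1-\gamma)$, and
$$\alpha M_3(\emptyset)\ge2\sigma+\varepsilon\,\frac{\gamma\sigma2^{-\beta}}{2^{1-\gamma}}+o(\varepsilon).$$
Strict convexity of $t\mapsto2^t$ gives $2^{1-\gamma}<2-\gamma$. We may therefore fix $\varepsilon>0$ with $W_3(\emptyset)<\alpha M_3(\emptyset)$.

*Step 2: the types in $I$.* Set $W_3(S)=-\infty$ when $S\subseteq\{a,b,c\}$ is infeasible in the three-type system. For a state $J\cup S\in\mathcal I$ with $J\subseteq I$, write $j=|I\setminus J|$ and
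$$\omega(J,S)=W(J\cup S)-j\sigma L^\gamma.$$
We claim that $\limsup_{L\to\infty}\omega(J,S)\le W_3(S)$, and argue by backward induction. If $j=0$, then (10) gives $\omega(J,S)=W_3(S)$.

Let $j\ge1$, and suppose that $\omega(J,S)\ge\theta>W_3(S)$ along a sequence $L\to\infty$, for some real $\theta$. Fix $d$ with $0\le d<\theta-W_3(S)$. By the induction hypothesis, each $i\in I\setminus J$ eventually contributes at most
$$Lh(\sigma L^\gamma+d)=\gamma\sigma L^\gamma-(1-\gamma)d+o(1)$$
to the right side of (5). This bound also holds if $i$ cannot be added. Subtract $j\gamma\sigma L^\gamma$ from (5), apply the induction hypothesis to the remaining terms, and pass to the limit. With $h(\infty)=0$, we obtain
$$\gamma\theta+(1-\gamma)jd\le\sum_{e\in\{a,b,c\}\setminus S}\lambda_eh\big(\theta-W_3(S+e)\big).$$
If $W_3(S)$ is finite, the right side is at most $\gamma W_3(S)<\gamma\theta$. If $W_3(S)=-\infty$, the right side is zero, while $d$ may be arbitrarily large. Both cases are contradictions, which proves the claim.

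*Step 3: conclusion.* The claim gives $W(0)\le|I|\sigma L^\gamma+W_3(\emptyset)+o(1)$. By (10), $M(0)\ge|I|\Gamma(1-\gamma)L^\gamma+M_3(\emptyset)$. Hence
$$W(0)-\alpha M(0)\le W_3(\emptyset)-\alpha M_3(\emptyset)+o(1),$$
which is negative for large $L$. Proposition 6.1(b) completes the proof. ∎

## Appendix B. Proofs of Results in Sections 4 and 5

### B.1 Proof of Theorem 4.1 and Corollary 4.2

The first inequality of the theorem follows from Propositions 6.1(a) and 6.6. For the second, multiply (3) by $\Gamma(j+\gamma)/\Gamma(j+1)$ and telescope, as in [17]. This gives
$$(1-\gamma)w_k=\frac{\Gamma(k+1)}{\Gamma(k+1+\gamma)}\sum_{j=1}^kG_j,\qquad G_j=\frac{\Gamma(j+\gamma)}{j^\gamma\,\Gamma(j)}.$$
Convexity of $t\mapsto\log(1+t)+t^2/2$ on $[0,\infty)$ implies
$$\log G_{j+1}-\log G_j=\log\Big(1+\frac\gamma j\Big)-\gamma\log\Big(1+\frac1j\Big)\le\frac{\gamma(1-\gamma)}{2j^2}.$$
Since $G_j\to1$, we get
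$$G_j\ge1+\log G_j\ge1-\frac{\gamma(1-\gamma)}2\sum_{i\ge j}i^{-2}.$$
Next, $\sum_{j\le k}\sum_{i\ge j}i^{-2}=\sum_{i\ge1}\min(i,k)\,i^{-2}\le\log k+2$. Log-convexity of $\Gamma$ gives $\Gamma(k+1+\gamma)\le(k+1)^\gamma\Gamma(k+1)$, and $(1+1/k)^{-\gamma}\ge1-\gamma/k$. Therefore
$$\frac{(1-\gamma)w_k}{k^{1-\gamma}}\ge\Big(1-\frac\gamma k\Big)\Big(1-\frac{\gamma(1-\gamma)(\log k+2)}{2k}\Big)\ge1-\frac{\gamma(1-\gamma)}2\frac{\log k}k-\frac{\gamma(2-\gamma)}k.$$
Since $\gamma(2-\gamma)\le1$, the theorem follows.

The lower bound in the corollary follows from $\gamma(1-\gamma)\le1/4$, and from Theorem 3.1 when $\gamma\le0$. The matching upper bound is (1) at $\gamma=1/2$. ∎

### B.2 Proof of Theorem 4.3 and the example of Section 5

Take $I,a,b,c$ as in (10), and give the other types probability zero. Let $y$ be the midpoint of the indicators of $I+a$ and $I+b+c$. Let the rows of $A$ be the left sides of
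$$x_i\le1\ \ (i\in I),\qquad\sum_{i\in I}x_i+x_a+x_b\le|I|+1,\qquad\sum_{i\in I}x_i+x_a+x_c\le|I|+1.$$
These inequalities hold on $\mathcal I$ and are tight at $y$. The column sums are $p_i=3$ for $i\in I$, $p_a=2$, and $p_b=p_c=1$.

The kernel of $A$ is spanned by $1_a-1_b-1_c$. Since $\|1_a\|^2=4\gamma$ and $\|1_b\|^2=\|1_c\|^2=2\gamma$, we find $\ell_i=1$, $\ell_a=1/2$, and $\ell_b=\ell_c=3/4$. Thus
$$\vartheta=\frac{3|I|+5/2}{3|I|+2}=1+\frac1{6|I|+4}>1+\frac1{6|E|},$$
and Proposition 6.7 proves the theorem.

For the system of $m$ pairs, take $y_e=1/m$. Let the rows of $A$ be the indicators of the $2^m$ sets containing exactly one type from each pair. Then $Ax\le Ay$ on $\mathcal I$, the column sums are equal, and $A$ has rank $m+1$. Since $\sum_e\ell_e=\operatorname{tr}\Pi=m+1$ and $\sum_ey_e=2$, Proposition 6.7 applies with $\vartheta=(m+1)/2$. ∎

## Appendix C. Proof of Proposition 6.1

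*Step 1: limiting rates.* The tail $\bar F=\sum_eq_e\bar F_e$ is regularly varying with index $-1/\gamma$, and types of smaller index satisfy $\bar F_e=o(\bar F)$. Put $U_n=F^{\leftarrow}(1-1/n)$, so that $n\bar F(U_n)\to1$. Choose a subsequence along which $V(n,0)/\mu_n$ tends to its lower limit and each $nq_e\bar F_e(U_n)$ tends to some $\lambda_e\ge0$. These limits sum to one.

Along this subsequence, regular variation and Karamata's theorem give, for $u>0$,
$$nq_e\bar F_e(U_nu)\to\lambda_eu^{-1/\gamma},\qquad\frac{nR_e(U_nu)}{U_n}\to\lambda_eh(u).\tag{11}$$
The functions are monotone and their limits are continuous, so the convergence is locally uniform. For a Pareto market, (11) holds along the full sequence with $U_n=n^\gamma$ and the given rates.

*Step 2: the prophet.* Divide all rewards by $U_n$ and fix $\delta>0$. By (11), the typed rewards above $\delta$ converge in law, as a finite point process, to the rewards above $\delta$ in the Poisson model. The optimum is continuous in these rewards. Discarding the smaller rewards changes it by at most $K\delta$. Hence the rescaled optimum converges in law to the Poisson optimum.

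The rescaled optimum is at most $K$ times the largest rescaled reward. The expected excess of that reward over $u$ is at most $n\sum_eR_e(U_nu)/U_n$. By (11), the limit of this bound tends to zero as $u\to\infty$. This gives uniform integrability, so $\mu_n/U_n\to M(0)$.

*Step 3: a lower bound on the online value.* Reject all types with $\lambda_e=0$, which can only lower $V$. Fix $\eta,\varepsilon\in(0,1)$, put $m_0=\lceil\varepsilon n\rceil$, and define
$$Z_m(x)=\eta\,U_n\big[(m/n)^\gamma-(m_0/n)^\gamma\big]W(x),\qquad m_0\le m\le n.$$
With $t=m/n$, we have $\Delta_eZ_m(x)\le U_nt^\gamma\Delta_eW(x)$. For large $n$, (11) and (5) give, uniformly in $m$ and $x$,
$$\sum_{e\in E(x)}R_e(\Delta_eZ_m(x))\ge\frac{\eta U_n}n\sum_{e\in E(x)}\lambda_eh\big(t^\gamma\Delta_eW(x)\big)=\frac{\eta U_n}n\,\gamma t^{\gamma-1}W(x).$$
By concavity of $t^\gamma$, the right side is at least $Z_{m+1}(x)-Z_m(x)$. Since $Z_{m_0}=0$ and (2) is monotone, induction gives $V(n,0)\ge Z_n(0)$. Letting $n\to\infty$, then $\eta\uparrow1$ and $\varepsilon\downarrow0$, we get $\liminf V(n,0)/U_n\ge W(0)$. With Step 2, this proves (a).

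*Step 4: an upper bound for Pareto markets.* Here $R_e(d)\le\lambda_eh(d)$ for all $d>0$. Put $\zeta_0=1$ and $\zeta_{m+1}=\zeta_m+\gamma\zeta_m^{-\beta}$. By (5) and the monotonicity of (2), induction gives $V(m,x)\le\zeta_mW(x)$. Since $\zeta_m\to\infty$, we have $\zeta_{m+1}^{1/\gamma}-\zeta_m^{1/\gamma}\to1$, and so $\zeta_n\sim n^\gamma$. Together with Steps 2 and 3, this proves (b). ∎
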